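# Superpolynomial lower bounds for neural networks and oracle algorithms for P-function NCPs at inverse-polynomial accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed gradient network of Alcantara and Chen is globally asymptotically stable for every nonlinear complementarity problem (NCP) defined by a smooth uniform P-function. We show that no method that learns the function by local evaluations has polynomial complexity on this class, even at inverse-polynomial accuracy. We consider smooth uniform P-functions on $\mathbb R^n$ whose values and Jacobians are 1-Lipschitz and whose NCP solution lies in the unit ball. No lower bound is imposed on the modulus. For an absolute constant $C$ and all large $n$, every randomized algorithm needs $n^{\Omega(\log\log n)}$ evaluations in the worst case to reduce the natural residual to $n^{-C}$. The same bound holds for the arc length of every neural network that senses the function only along its trajectory, and hence for the settling time of such networks with polynomially bounded speed. Monotone problems under the same normalization admit trajectories of length $O(\varepsilon^{-2})$ for accuracy $\varepsilon$, in every dimension.

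**Keywords:** Complementarity problem; Neural network; P-function; Oracle complexity

## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem NCP($F$) asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0 .$$
It is the common form of many optimality and equilibrium conditions. Beyond monotone mappings, the global convergence theory of merit function, Newton and smoothing methods rests largely on the $P_0$- and P-properties, which exclude spurious stationary points [1].

Neural networks for the NCP are dynamical systems intended to deliver a solution in real time. Gradient networks based on the Fischer–Burmeister function and its generalization were studied in [2,3]. Alcantara and Chen [4] built two networks from the smoothing functions of Haddou and Maheux [5], and proved global asymptotic stability of the first for a class that contains the smooth uniform P-functions. They compared smoothing functions by convergence time and asked for an adaptive rule to drive the smoothing parameter. This raises a basic question. Can some smoothing function, parameter rule or architecture reach accuracy $\varepsilon$ on this class at a cost polynomial in $n$ and $1/\varepsilon$?

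There are reasons to hope so. Such bounds hold for monotone problems (Remark 2.1). Fixed points of $\ell_\infty$-contractions, whose residual maps are P-functions, can be approximated with polynomially many queries [6]. The exponential query bounds for Brouwer fixed points [7] and min–max problems [8] concern classes without the P-property. The hardness result of [9] assumes unique solvability of subsystems along only one ordering of the variables.

In this paper, we answer the question negatively. We prove a superpolynomial lower bound at accuracy $n^{-C}$, for functions whose Jacobian at each point is even triangular after a permutation depending on the point. The bound persists when each query reveals $F$ on a whole ball of radius $n^{-C}$. It therefore applies to continuous-time networks directly, without any discretization. To our knowledge, it is the first superpolynomial lower bound for P-function NCPs at inverse-polynomial accuracy.

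The closest earlier work concerns unique sink orientations of cubes, a combinatorial model of P-matrix linear complementarity. Schurr and Szabó [10] proved an almost quadratic query bound using products and the reorientation of hidden faces. The recent preprint [11] obtains a superpolynomial bound by repeatedly amplifying the cost of reaching a vertex with few "certified" outgoing edges. We borrow this amplification strategy and the idea of certification. The discrete bound does not transfer by interpolation, since averages of P-matrices need not be P-matrices and an algorithm may query the transition regions. Our contribution is a smooth construction that keeps the P-property and the hardness throughout these regions, with derivative bounds that do not compound across levels. Locally acyclic dependence also appears in the Boolean fixed point theorem of Shih and Dong [12].

This paper is organized as follows. Section 2 describes the models and states the main results. Section 3 constructs the hard functions. Section 4 proves the lower bounds, and Section 5 gives conclusions.

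We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and operator norms, $F'$ for the Jacobian, and $\mathbf 1$ for the all-ones vector. Balls are closed, logarithms have base 2, and products of vectors are componentwise.

## 2. Networks and local methods for the NCP

In this section, we specify the problems and methods to which our bounds apply.

A mapping $F$ is a *P-function* if $\max_i(x_i-y_i)(F_i(x)-F_i(y))>0$ whenever $x\ne y$. It is a *uniform P-function* if this maximum is at least $\kappa\|x-y\|^2$ for some modulus $\kappa>0$. A *P-matrix* is a matrix with positive principal minors. We use two standard results.

- A $C^1$ mapping on $\mathbb R^n$ whose Jacobian is everywhere a P-matrix is a P-function [13,14].
- A sum of $n$ independent $[0,1]$-valued random variables exceeds its mean by $t$ with probability at most $e^{-2t^2/n}$, and likewise for the lower tail (Hoeffding's inequality [15]).

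Accuracy is measured by the natural residual
$$\operatorname{res}_F(x)=\|\min\{x,F(x)\}\|.$$

**Definition 2.1.** The class $\mathcal P_n$ consists of the $C^\infty$ uniform P-functions $F:\mathbb R^n\to\mathbb R^n$ such that $F$ and $F'$ are 1-Lipschitz and the unique solution $x^*$ of NCP($F$) satisfies $\|x^*\|\le1$.

**Definition 2.2.** An *$\varepsilon$-query* at $x$ returns the restriction of $F$ to the ball of radius $\varepsilon$ about $x$. An *algorithm* makes adaptive queries and then outputs a point. It may use randomness and unlimited computation.

In particular, one query provides all derivatives of $F$ at $x$.

**Definition 2.3.** A *local network* assigns to each $F\in\mathcal P_n$ a continuous curve $x_F:[0,T_F)\to\mathbb R^n$ with the following properties. The point $x_F(0)$ does not depend on $F$. If $t<T_F$ and $\tilde F\in\mathcal P_n$ agrees with $F$ on a neighborhood of $x_F([0,t])$, then $t<T_{\tilde F}$ and $x_{\tilde F}=x_F$ on $[0,t]$.

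This covers every uniquely solvable system
$$\dot w=V(t,w,F(x),F'(x),\dots),\qquad w=(x,v),\qquad w(0)=w^0,$$
with any number of hidden neurons $v$.

**Theorem 2.1.** *There is an absolute constant $C$ such that the following holds for all sufficiently large $n$. Put*
$$\varepsilon=n^{-C},\qquad N=n^{(\log\log n)/11}.$$
*There is a random $F\in\mathcal P_n$, taking finitely many values, with these properties.*

(i) *For every algorithm making at most $N$ $\varepsilon$-queries, the output $x$ satisfies $\operatorname{res}_F(x)>\varepsilon$ with probability at least $1-1/n$.*

(ii) *For every local network, with probability at least $1-1/n$, we have $\operatorname{res}_F(x_F(t))>\varepsilon$ at every time $t$ at which the arc length of $x_F|_{[0,t]}$ is at most $N$.*

Since $\operatorname{res}_F$ is 2-Lipschitz, these points are also farther than $\varepsilon/2$ from $x^*$. The proof occupies Sections 3 and 4.

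We next apply the theorem to the networks of [4]. Let $\theta$ be a smoothing function generated as in [4, Section 3]. It is a bijection from $\mathbb R$ onto $(-\infty,1)$ with $\theta(0)=0$, it is linear on $(-\infty,0]$, and $\theta'$ is positive and locally Lipschitz. For $r>0$, set
$$\phi_r(s,t)=r\theta^{-1}\big(\theta(s/r)+\theta(t/r)-1\big),\qquad \Psi_r(x)=\tfrac12\sum_i\phi_r(x_i,F_i(x))^2 .$$
Both networks have the form
$$\dot w=-\rho\nabla\Psi(w),\qquad w(0)=w^0. \tag{2.1}$$
The first has $w=x$ and $\Psi=\Psi_r$. The second has $w=(x,r)$ and $\Psi=\Psi_r(x)+\frac12\alpha^2r^2$, and we consider it while $r>0$.

**Corollary 2.1.** *Let $n,\varepsilon,N,F$ be as in Theorem 2.1. Fix either network, with any $\theta$, parameters and initial state. With probability at least $1-1/n$, every time $T$ with $\operatorname{res}_F(x(T))\le\varepsilon$ satisfies*
$$\rho\,T\,\Psi(w^0)\ge N^2 .$$

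**Proof.** The network is local. By Theorem 2.1(ii), the Cauchy–Schwarz inequality and (2.1),
$$N^2\le T\int_0^T\|\dot w\|^2dt=\rho T\big(\Psi(w^0)-\Psi(w(T))\big)\le\rho T\,\Psi(w^0).\qquad\square$$

Thus the gain, the time and the initial energy cannot all be polynomially bounded. Rules that adapt $\alpha$, $r$ or $\theta$ to the observed trajectory remain subject to Theorem 2.1(ii).

**Remark 2.1.** Suppose instead that $F$ is monotone and 1-Lipschitz, with a solution in the unit ball. For $0<\varepsilon\le1$, put $\gamma=\varepsilon/2$. The regularized projection map
$$H(x)=\big(x-\tfrac\gamma4(F(x)+\gamma x)\big)_+$$
is a contraction with factor $1-\gamma^2/8$. Its fixed point has norm at most 1 [1, Chapter 12], and hence residual at most $\gamma$. The local network $\dot x=H(x)-x$, $x(0)=0$, converges to this point with speed at most $2e^{-\gamma^2t/8}$. It therefore reaches residual $\varepsilon$ within arc length $64/\varepsilon^2$.

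## 3. Designing the hard functions

We construct a smooth bounded map $a:\mathbb R^n\to\mathbb R^n$ whose Jacobian at each point is strictly triangular after a permutation. The function $F$ will be a rescaling of $u-a(u)$.

Throughout, $n$ is sufficiently large. Put
$$m=\lfloor n^{1/10}\rfloor,\quad M=m^2,\quad \beta_\ell=128^{\,1-2^\ell},\quad k_\ell=\frac{\beta_\ell n}{M},\quad K_\ell=\frac{\beta_\ell^2n}{16}.$$
Let $d$ be the largest integer with $128^{2^d}\le m$. Then $\log\log n-8\le d\le\log\log n$. For $1\le\ell\le d$,
$$\frac{128}{m}\le\beta_\ell\le1,\qquad k_\ell\ge\frac n{m^3}\ge m^7,\qquad K_{\ell-1}=8Mk_\ell. \tag{3.1}$$

Fix a $C^\infty$ function $\zeta$ that equals 0 on $(-\infty,0]$, equals 1 on $[1,\infty)$, and is strictly increasing on $[0,1]$. For $\sigma=\pm1$, let
$$\omega(\sigma,y)=\zeta(1-2\sigma y).$$
Thus $\omega(\sigma,y)=1$ if $\sigma y\le0$, and $\omega(\sigma,y)>0$ implies $|y-\sigma|>1/2$.

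**Definition 3.1.** A *tree of level 0* is a single leaf, which forms its spine. A *tree of level $\ell\ge1$* has a *spine* $\nu_1,\dots,\nu_{m+1}$, with root $\nu_1$ and leaf $\nu_{m+1}$. Each $\nu_j$ with $j\le m$ is an *internal node of level $\ell$*. Its two children are its *successor* $\nu_{j+1}$ and the root of its own tree of level $\ell-1$, called its *decoy*.

Every node $\eta$ carries a *key*, consisting of signs $s^\eta\in\{\pm1\}^n$ and labels $\pi^\eta:[n]\to[M]$. Its *blocks* are $B^\eta_b=\{i:\pi^\eta(i)=b\}$. In a *random tree*, all signs and labels are independent and uniform.

We only use levels $\ell\le d$. Such a tree has at most $(3m)^d$ nodes, and at most $dm+1$ on any path from the root. In this section the keys are arbitrary.

Informally, a node works as follows. If $u$ nearly agrees with its signs on some block, the node keeps its first few blocks and hands the other coordinates to its successor. Otherwise, it writes its signs everywhere and lets its decoy overwrite them, block by block. It stops the decoy before any of its own blocks runs short of coordinates that are both unchanged and far from $u$. As long as the decoy is not stopped, the key is invisible.

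**Switches.** For an internal node $\nu$ of level $\ell$ and $b\in[M]$, define the following functions of $u\in\mathbb R^n$:
$$c^\nu_b=\sum_{i\in B^\nu_b}\omega(s^\nu_i,u_i),\qquad \mu^\nu_b=\zeta(k_\ell+1-c^\nu_b),\qquad h^\nu_b=b-M+M\sum_{b'<b}\mu^\nu_{b'} . \tag{3.2}$$
Note that $h^\nu_{b+1}\ge h^\nu_b+1$. For $i\in B^\nu_b$, define the three *switches*
$$z^{\nu,+}_i=\zeta(3h^\nu_b),\qquad z^\nu_i=\zeta(3h^\nu_b-1),\qquad z^{\nu,-}_i=\zeta(3h^\nu_b-2). \tag{3.3}$$
All three vanish if $h^\nu_b\le0$, and all equal 1 if $h^\nu_b\ge1$. At a leaf, all switches are identically zero.

Let $\eta$ be a node of a tree $\mathcal T$. The *guards* of $\eta$ are the nodes of $\mathcal T$ whose decoy contains $\eta$. Let $S(\eta)$ be the set of its other proper ancestors in $\mathcal T$. Put
$$\lambda^\eta_i=(1-z^\eta_i)\prod_{\xi\in S(\eta)}z^\xi_i,\qquad \hat\lambda^\eta_i=(1-z^{\eta,-}_i)\prod_{\xi\in S(\eta)}z^{\xi,+}_i . \tag{3.4}$$
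By (3.3) and by telescoping, respectively,
$$\lambda^\eta_i\ne0\ \Longrightarrow\ \hat\lambda^\eta_i=1,\qquad\qquad \sum_{\eta\text{ on the spine}}\lambda^\eta_i=1. \tag{3.5}$$

**Steps.** A *step* is a pair $e=(\eta,b)$ with $b\in[M]$. Write $(\eta,b)\preceq(\eta',b')$ if $\eta$ is a proper ancestor of $\eta'$, or if $\eta=\eta'$ and $b\le b'$. Let $t_{\mathcal T}(e)$ count the steps $e'\preceq e$ in $\mathcal T$, so that $1\le t_{\mathcal T}(e)\le m^4$. Node $\eta$ writes coordinate $i$ at the step $e^\eta_i=(\eta,\pi^\eta(i))$. For $\sigma=\pm1$, set
$$W^{\mathcal T,e}_i(\sigma)=\omega(\sigma,u_i)\prod_{\eta\in\mathcal T:\ e^\eta_i\preceq e,\ s^\eta_i\ne\sigma}(1-\hat\lambda^\eta_i). \tag{3.6}$$
This function of $u$ takes values in $[0,1]$ and is nonincreasing in $e$.

**The map.** Let $\nu$ be an internal node of level $\ell$ with decoy $\mathcal D$, and let $e$ be a step of $\mathcal D$. Define
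$$\Sigma^{\nu,e}_b=\sum_{i\in B^\nu_b}W^{\mathcal D,e}_i(s^\nu_i),\qquad g^{\nu,e}=\prod_{b=1}^M\zeta\big(\Sigma^{\nu,e}_b-k_\ell-t_{\mathcal D}(e)\big). \tag{3.7}$$
Here $W^{\mathcal D,e}$ is computed in $\mathcal D$ as a tree in its own right. For a step $e=(\eta,b)$ of $\mathcal T$, let $G^e$ be the product of $g^{\nu,e}$ over the guards $\nu$ of $\eta$. Let $\bar s^\eta$ be the sign vector of the nearest guard of $\eta$. Spine nodes have no guards, and for them $G^e=1$ and $\bar s^\eta=0$. Finally, put
$$a^{\mathcal T}_i=\sum_{\eta\in\mathcal T}G^{e^\eta_i}\,\lambda^\eta_i\,(s^\eta_i-\bar s^\eta_i). \tag{3.8}$$

**Theorem 3.1.** *For every choice of keys and every $u$, the Jacobian of $a^{\mathcal T}$ at $u$ is strictly triangular after a simultaneous permutation of rows and columns. Moreover, $u\mapsto u-a^{\mathcal T}(u)$ is a uniform P-function.*

The proof needs a description of the terms of (3.8) that matter at a given point. Call an internal node $\nu$ *open* at $u$ if $\mu^\nu_b(u)>0$ for some $b$. The *route* of $u$ is the path from the root that enters the successor at open nodes and the decoy at the other internal nodes.

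**Lemma 3.1.** *Fix $u$.*

(i) *If $\nu$ is not open, its switches vanish. If $\nu$ is open, then $g^{\nu,e}=0$ for every step $e$ of its decoy.*

(ii) *If $\eta$ is off the route, then $G^{e^\eta_i}\lambda^\eta_i$ and all its derivatives vanish at $u$.*

(iii) *Let $e$ be a step on the route with $W^{\mathcal T,e}_i(\sigma)>0$. If $e^\eta_i\preceq e$ and $\lambda^\eta_i\ne0$, then $s^\eta_i=\sigma$. If moreover $\eta$ has a guard, then $\bar s^\eta_i=\sigma$.*

**Proof.** (i) If $\nu$ is not open, then $h^\nu_b=b-M\le0$ for all $b$. If it is open, then $\Sigma^{\nu,e}_b\le c^\nu_b<k_\ell+1$ for some $b$.

(ii) Apply (i) to the last ancestor of $\eta$ on the route. The product contains a factor $\zeta$ evaluated at a nonpositive argument, where $\zeta$ vanishes with all its derivatives.

(iii) The first claim follows from (3.5) and (3.6). The nearest guard $\nu$ of $\eta$ is not open, because the route enters its decoy. Hence $z^\nu_i=0$. Since $S(\nu)\subseteq S(\eta)$, we get $\lambda^\nu_i\ne0$, and the first claim applies to $\nu$. $\square$

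**Proof of Theorem 3.1.** Write $a=a^{\mathcal T}$ and fix $u$. Let $\tau_i$ be the largest value of $t_{\mathcal T}(e^\eta_i)$ among the nonzero terms of $a_i(u)$. Such terms exist by (3.5). It suffices to prove
$$\partial_ja_i(u)\ne0\quad\Longrightarrow\quad\tau_j<\tau_i . \tag{3.9}$$

Each term of (3.8) is a constant multiple of a nonnegative function, so a term that vanishes at $u$ has zero gradient there. If $\partial_ja_i(u)\ne0$, there is therefore a step $e=e^\eta_i$ on the route with $t_{\mathcal T}(e)\le\tau_i$ and $\partial_j(G^e\lambda^\eta_i)\ne0$. The function $G^e\lambda^\eta_i$ depends on $u$ in two ways: through switches of nodes $\xi$ at coordinates $l$ with $e^\xi_l\preceq e$, and through the explicit factors $\omega$ in (3.6).

*Case 1: one of these switches has nonzero derivative in $u_j$.* Put $b=\pi^\xi(j)$ and $b'=\pi^\xi(l)$. By (3.2) and (3.3),
$$b<b',\qquad \mu^\xi_b>0,\qquad 0<h^\xi_{b'}<1 .$$
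Thus $\xi$ is open, $h^\xi_b<0$, and $z^\xi_j=0$. Every later node $\eta'$ of the route has $\xi\in S(\eta')$, and so $\lambda^{\eta'}_j=0$. Therefore
$$\tau_j\le t_{\mathcal T}(e^\xi_j)<t_{\mathcal T}(e^\xi_l)\le t_{\mathcal T}(e)\le\tau_i .$$

*Case 2: none of them does.* By the chain rule, $\eta$ has a guard $\nu$, of some level $\ell$ and with decoy $\mathcal D$, such that for $b=\pi^\nu(j)$,
$$0<\Sigma^{\nu,e}_b-k_\ell-t_{\mathcal D}(e)<1,\qquad W^{\mathcal D,e}_j(s^\nu_j)>0 .$$
At any later step of the route, $\Sigma_b$ is no larger and $t_{\mathcal D}$ is larger by at least 1. Hence $G$ vanishes at all later steps.

Now consider a node $\eta'\in\mathcal D$ with $e^{\eta'}_j\preceq e$ and $\lambda^{\eta'}_j\ne0$. The weight $\lambda^{\eta'}_j$ computed in $\mathcal D$ is also nonzero. Lemma 3.1(iii), applied in $\mathcal D$, gives $s^{\eta'}_j=s^\nu_j$. We also have $\bar s^{\eta'}_j=s^\nu_j$. This follows from the same lemma if $\eta'$ has a guard in $\mathcal D$, and otherwise its nearest guard is $\nu$. So no node of $\mathcal D$ contributes to $a_j(u)$, and $\tau_j<t_{\mathcal T}(e)\le\tau_i$. This proves (3.9).

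Let $f(u)=u-a(u)$. All principal minors of $f'$ equal 1. The derivatives of $\zeta$ are bounded, so $f$ is $\Lambda$-Lipschitz for some $\Lambda$. By compactness, there is $\delta_0>0$ such that $f'(u)+E$ is a P-matrix for all $u$ and all $\|E\|\le\delta_0$. For each such $E$, the map $u\mapsto f(u)+Eu$ is a P-function.

Choose $\gamma>0$ with $2\gamma\sqrt n\le\min\{1,\delta_0/(\Lambda+1)\}$. Given $y=u-v\ne0$, obtain $y'$ from $y$ by setting to zero the entries of absolute value below $\gamma\|y\|$. Then $\|y-y'\|\le\gamma\sqrt n\|y\|$ and $\|y'\|\ge\|y\|/2$. The vector
$$p=f(u)-f(v+y')-\gamma\|y\|\operatorname{sgn}(y')$$
has norm at most $\delta_0\|y'\|$. Take $E=p\,y'^{T}/\|y'\|^2$ and apply the P-property at the points $v+y'$ and $v$. We obtain an index $i$ with $y'_i\ne0$ and
$$y_i\big(f_i(u)-f_i(v)\big)>\gamma\|y\|\,|y_i|\ge\gamma^2\|y\|^2.\qquad\square$$

The next estimate is what allows inverse-polynomial accuracy.

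**Proposition 3.1.** *We have $|a^{\mathcal T}_i|\le n$. For each $p\ge1$, the partial derivatives of order $p$ of $a^{\mathcal T}_i$ and $W^{\mathcal T,e}_i(\sigma)$ are bounded by $n^{C_p}$, where $C_p$ does not depend on $n$, the level or the keys.*

**Proof.** Bounds of this form are preserved, with a larger exponent, by each of the following operations:

- forming an affine combination of at most $n$ functions with coefficients of size at most $n$;
- composing with $\zeta$;
- multiplying at most $n$ functions with values in $[0,1]$.

Each $W$ and each term of (3.8) is built through the layers
$$\omega\ \to\ c\ \to\ \mu\ \to\ h\ \to\ z\ \to\ (\lambda,\hat\lambda)\ \to\ W\ \to\ \Sigma\ \to\ g\ \to\ G.$$
The number of layers does not depend on the level, since $W$ involves no function $g$ or $G$. By Lemma 3.1(ii), at most $dm+1\le n/2$ terms contribute to a value or a derivative of $a^{\mathcal T}_i$ at any point. Each term has absolute value at most 2. $\square$

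We now fix $\delta=n^{-C_0}$, with $C_0$ absolute, so that each $W^{\mathcal T,e}_i(\sigma)$ varies by at most $1/n$ on every ball of radius $\delta$.

## 4. The lower bounds

We first identify points that are far from being fixed points of $a^{\mathcal T}$. We then show that it takes many queries to find any other point.

### 4.1. Certified points

**Definition 4.1.** Let $\mathcal T$ have level $\ell$. A step $e$ is *live* at $u$ if it is on the route and $G^e(u)>0$. The point $u$ is *certified* for $\mathcal T$ if
$$\sum_{i=1}^n\max_{\sigma=\pm1}W^{\mathcal T,e}_i(\sigma)\ge K_\ell\qquad\text{for every live step } e .$$

All steps of spine nodes on the route are live.

**Lemma 4.1.** *If $u$ is certified, then $|u_i-a^{\mathcal T}_i(u)|>1/2$ for some $i$.*

**Proof.** Let $e$ be the last live step, and choose $i,\sigma$ with $W^{\mathcal T,e}_i(\sigma)>0$. Only steps $\preceq e$ contribute to (3.8). By Lemma 3.1(iii), the terms off the spine vanish, and every spine node with $\lambda^\eta_i\ne0$ has $s^\eta_i=\sigma$. So $a^{\mathcal T}_i(u)=\sigma$ by (3.5). Since $\omega(\sigma,u_i)>0$, we have $|u_i-\sigma|>1/2$. $\square$

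Call a tree *regular* if any two blocks of distinct spine nodes share at most $2n/M^2$ coordinates. By Hoeffding's inequality and $n/M^4\ge m^2$, a random tree fails to be regular with probability at most
$$(m+1)^2M^2e^{-2m^2}. \tag{4.1}$$

**Lemma 4.2.** *Let $\mathcal T$ be a regular tree of level $\ell\ge1$. Every point whose route avoids $\nu_{m+1}$ is certified.*

**Proof.** Let the route leave the spine at $\nu_R$, where $R\le m$, and let $e$ be live. For $j\le R$, let $p_j$ be the number of indices $b$ with $h^{\nu_j}_b<1$. Let $U_j$ be the union of the first $p_j$ blocks of $\nu_j$. From (3.2) we obtain three facts.

- Since $\nu_R$ is not open, $p_R=M$.
- Outside $U_j$, all switches of $\nu_j$ equal 1.
- If $b<p_j$, then $h^{\nu_j}_b<0$ and $c^{\nu_j}_b>k_\ell$. Indeed, $c^{\nu_j}_b\le k_\ell$ would give $\mu^{\nu_j}_b=1$ and $h^{\nu_j}_{b+1}\ge1$.

The sets
$$A_{j,b}=B^{\nu_j}_b\setminus(U_1\cup\dots\cup U_{j-1}),\qquad j\le R,\quad b<p_j,$$
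are pairwise disjoint. We evaluate $W^{\mathcal T,e}_i(s^{\nu_j}_i)$ for $i\in A_{j,b}$. The earlier spine nodes have $\hat\lambda_i=0$, and $\nu_j$ itself does not occur in the product (3.6).

If $j<R$, then $z^{\nu_j,+}_i=0$, so all later nodes of the route also have $\hat\lambda_i=0$. The value is then $\omega(s^{\nu_j}_i,u_i)$, the $i$th summand of $c^{\nu_j}_b$. The same holds if $j=R$ and $e$ is on the spine.

If $j=R$ and $e$ is in the decoy of $\nu_R$, the earlier spine nodes contribute factors $z^+_i=1$ to (3.4). The value is then the $i$th summand of $\Sigma^{\nu_R,e}_b$. This sum exceeds $k_\ell$ because $e$ is live.

Put $P_j=p_1+\dots+p_j$ and $P_0=0$. In every case, regularity gives
$$\sum_{i\in A_{j,b}}W^{\mathcal T,e}_i(s^{\nu_j}_i)\ge k_\ell-\frac{2n}{M^2}P_{j-1}. \tag{4.2}$$
Let $L=\beta_\ell M/4$, so that $2m\le L<M$ by (3.1). Let $J\le R$ be the first index with $P_J>L$. For $j\le J$, the right side of (4.2) is at least $k_\ell/2$. There are $P_J-J\ge L/2$ pairs $(j,b)$ with $j\le J$ and $b<p_j$. Summing (4.2) over them gives at least $Lk_\ell/4=K_\ell$. $\square$

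### 4.2. Hiding the keys

A certified point for a decoy is very unlikely to reveal anything about the node above it.

**Lemma 4.3.** *Let $\nu$ be an internal node of level $\ell$ with decoy $\mathcal D$. Fix the keys of $\mathcal D$ and a ball $\mathcal B$ of radius $\delta$ whose points are all certified for $\mathcal D$. Choose the key of $\nu$ at random. With probability at least $1-e^{-m^3}$, the following holds at every $u\in\mathcal B$: the node $\nu$ is not open, and $g^{\nu,e}=1$ for every step $e$ that is live in $\mathcal D$.*

**Proof.** For each step $e$ that is live somewhere in $\mathcal B$, fix one such point $u_e$. The quantity $\Sigma^{\nu,e}_b(u_e)$ is a sum of $n$ independent $[0,1]$-valued variables. Each coordinate receives label $b$ and a prescribed sign with probability $1/(2M)$. The mean is therefore at least $K_{\ell-1}/(2M)=4k_\ell$, and
$$\Pr\big[\Sigma^{\nu,e}_b(u_e)<2k_\ell\big]\le e^{-8k_\ell^2/n}\le e^{-m^4}.$$
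There are at most $M^2(3m)^d$ pairs $(e,b)$. So, with the stated probability, all these pairs satisfy
$$\Sigma^{\nu,e}_b\ge2k_\ell-1\ge k_\ell+m^4+1\qquad\text{throughout }\mathcal B .$$
This gives $g^{\nu,e}=1$. The first step of $\mathcal D$ is always live and $c^\nu_b\ge\Sigma^{\nu,e}_b$, so $\nu$ is not open. $\square$

**Proposition 4.1.** *Let $\mathcal T$ be a random tree of level $\ell\le d$. Suppose that a deterministic algorithm adaptively selects $m^\ell$ balls of radius $\delta$ and receives the restriction of $a^{\mathcal T}$ to each. With probability at least $1-(2m)^\ell e^{-m^2}$, every point of every selected ball is certified for $\mathcal T$.*

**Proof.** We use induction on $\ell$. For $\ell=0$, the single ball is independent of the signs $s$, and $W_i^{\mathcal T,e}(s_i)=\omega(s_i,u_i)$. At the center, the sum of these values has mean at least $n/2$. It is at least $n/4$ except with probability $e^{-n/8}$. In that case it is at least $n/4-1\ge K_0$ on the whole ball.

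Let $\ell\ge1$, and let $\mathcal D_j$ be the decoy of $\nu_j$. Let $Y_j$ be the part of (3.8) contributed by $\nu_1,\dots,\nu_{j-1}$ and their decoys. Put $Z_j=\prod_{j'<j}z^{\nu_{j'}}$. Both functions depend only on the keys of these earlier nodes and decoys.

Suppose that the conclusion of Lemma 4.3 holds for $\nu_j$ at $u$. Then $z^{\nu_j}=0$, so the subtree rooted at $\nu_{j+1}$ contributes nothing, and $\nu_j$ contributes $Z_js^{\nu_j}$. The factors $g^{\nu_j,e}$ equal 1 at all live steps of $\mathcal D_j$. By (3.5), this decoy therefore contributes $Z_j(a^{\mathcal D_j}-s^{\nu_j})$. The key of $\nu_j$ cancels, and
$$a^{\mathcal T}(u)=Y_j(u)+Z_j(u)\,a^{\mathcal D_j}(u). \tag{4.3}$$

Divide the queries into $m$ phases of $m^{\ell-1}$ queries each. Consider a simulated run in which phase $j$ is answered with the right side of (4.3). We extend the algorithm arbitrarily to inconsistent answers.

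Condition on the keys of $\nu_1,\mathcal D_1,\dots,\nu_{j-1},\mathcal D_{j-1}$. They determine the earlier phases, and phase $j$ becomes a deterministic algorithm querying $a^{\mathcal D_j}$. By induction, all its balls are certified for $\mathcal D_j$, except with probability $(2m)^{\ell-1}e^{-m^2}$.

Now condition also on the keys of $\mathcal D_j$. The balls of phase $j$ are then fixed, while the key of $\nu_j$ is still uniform. If they are certified for $\mathcal D_j$, the conclusion of Lemma 4.3 holds on all of them, except with probability $m^{\ell-1}e^{-m^3}$.

If no exception occurs in any phase, (4.3) shows that all simulated answers are correct. The simulated run is then the true run. Moreover, $\nu_j$ is not open on the balls of phase $j$, so the routes of all their points avoid $\nu_{m+1}$. If $\mathcal T$ is regular, Lemma 4.2 shows that these points are certified. By (4.1), the total failure probability is at most
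$$m(2m)^{\ell-1}e^{-m^2}+m^\ell e^{-m^3}+(m+1)^2M^2e^{-2m^2}\le(2m)^\ell e^{-m^2}.\qquad\square$$

### 4.3. Proof of Theorem 2.1

Let $\mathcal T$ be a random tree of level $d$, and write $a=a^{\mathcal T}$. Define
$$F(x)=n^{-C'}\big(u-a(u)\big),\qquad u=4n^2x-2n\mathbf 1 .$$
By Proposition 3.1, we can choose an absolute constant $C'$ such that $F$ and $F'$ are 1-Lipschitz. By Theorem 3.1, $F$ is a uniform P-function.

Since $|a_i|\le n$, Brouwer's theorem gives a fixed point of $a$ in $[-n,n]^n$. The corresponding $x^*$ has entries in $[1/(4n),3/(4n)]$ and satisfies $F(x^*)=0$. It solves NCP($F$) and has norm at most 1. Hence $F\in\mathcal P_n$.

Choose $C$ so that
$$\varepsilon=n^{-C}<\min\Big\{\frac{\delta}{4n^2},\ \frac{n^{-C'}}2,\ \frac1{4n}\Big\}.$$
An $\varepsilon$-query to $F$ can be answered from one ball of radius $\delta$ for $a$.

If $u$ is certified, Lemma 4.1 gives an index $i$ with $|F_i(x)|>\varepsilon$. If $F_i(x)<0$, then $\min\{x_i,F_i(x)\}<-\varepsilon$. If $F_i(x)>0$, then $u_i>a_i(u)\ge-n$, so $x_i>1/(4n)>\varepsilon$. In both cases $\operatorname{res}_F(x)>\varepsilon$.

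For large $n$, we have $(2m)^de^{-m^2}\le1/n$. Proposition 4.1 therefore yields the following statement.

> $(*)$ For every deterministic algorithm, with probability at least $1-1/n$, the residual exceeds $\varepsilon$ throughout the balls of its first $m^d$ $\varepsilon$-queries.

Since $m^d=n^{(1/10-o(1))\log\log n}$, we also have $m^d\varepsilon/2\ge N+1$ for large $n$.

To prove (i), condition on the algorithm's random choices, regard its output as one more query, and apply $(*)$.

To prove (ii), put $t_1=0$. Let $t_{j+1}$ be the first time after $t_j$ at which $x_F$ is at distance $\varepsilon/2$ from $x_F(t_j)$. Consider the $\varepsilon$-queries at $x_F(t_1),x_F(t_2),\dots$. If some $t_{j+1}$ does not exist, the $j$th ball contains the rest of the curve, and we repeat that query.

The set $x_F([0,t_{j+1}])$ lies in the interior of the union of the first $j$ balls. By Definition 2.3, every function in $\mathcal P_n$ that gives the same first $j$ answers has the same $t_{j+1}$ and the same next query point. These queries thus form a deterministic algorithm.

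Each piece of the curve between consecutive times $t_j$ has length at least $\varepsilon/2$. The first $m^d$ balls therefore cover the curve up to arc length $m^d\varepsilon/2>N$, and $(*)$ completes the proof. $\square$

## 5. Conclusions

Smooth uniform P-functions give NCPs with a unique solution and a globally stable gradient network. We have shown that, without a lower bound on the modulus, this class nevertheless admits no oracle algorithm with cost polynomial in $n$ and $1/\varepsilon$. It also admits no local network that reaches accuracy $\varepsilon$ within polynomial arc length. The same conclusions hold for every larger class, including smooth $P_0$-functions with a nonempty bounded solution set. A polynomial guarantee of real-time convergence therefore needs a further hypothesis, such as monotonicity or a quantitative bound on the modulus, whichever smoothing function or parameter rule is used.

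The results are asymptotic worst-case bounds for nonlinear functions accessed by evaluation. They say nothing about P-matrix linear complementarity problems. The exponent $\log\log n$ comes from the squaring of $\beta_\ell$ in Lemma 4.2. We do not know whether an exponential lower bound holds at inverse-polynomial accuracy.
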